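# A gap condition for strong convergence of an extragradient algorithm for split equilibrium problems and fixed point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Petrot, Rabbani, Khonchaliew and Dadashi proved strong convergence of a viscosity extragradient algorithm for split pseudomonotone equilibrium and fixed point problems in Hilbert spaces, with relaxation parameters $\beta_n$ bounded away from $0$ and $1$. We keep their assumptions on the bifunctions and the upper bound on $\beta_n$, and allow the mapping $S$ on the range space to be quasi-nonexpansive with $\mathrm{Id}-S$ demiclosed. For this class we determine all viscosity parameters $\alpha_n\in[0,1)$ for which the lower bound on $\beta_n$ can be deleted. Two of the three conditions are forced by plane rotations. The third says that $\{\alpha_n\}$ must not concentrate on sets whose reciprocal gaps have a bounded sum. If $S$ is required to be nonexpansive, we prove that a weaker form of this gap condition is still necessary, even for monotone linear variational inequalities.

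**MSC:** 47H09; 47J25; 65K15

**Keywords:** Split equilibrium problem; Pseudomonotonicity; Extragradient method; Control conditions

## 1 Introduction

Throughout, $H_1,H_2$ are real Hilbert spaces, $C\subset H_1$ and $D\subset H_2$ are nonempty closed convex sets, and $L:H_1\to H_2$ is bounded and linear. For a bifunction $f$ on $C$, put
$$EP(f)=\{x\in C:f(x,y)\ge0\ \ \forall y\in C\},$$
and write $F(T)$ for the fixed point set of a mapping $T$. Given bifunctions $f$ on $C$ and $g$ on $D$, and mappings $T:C\to C$ and $S:D\to D$, we seek a point of
$$\Omega=\big(EP(f)\cap F(T)\big)\cap L^{-1}\big(EP(g)\cap F(S)\big).$$
Split equilibrium problems go back to Moudafi [12].

Petrot et al. [14] treated this problem for pseudomonotone $f,g$ and nonexpansive $T,S$ by the iteration
$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Tz_n\big),\tag{1.1}$$
where $h$ is a contraction and $z_n$ comes from $x_n$ by extragradient steps. Their Theorem 3.2 gives strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Later work on such problems added adaptive step sizes [15], inertia [6] and demicontractive mappings [13]. In the experiments of [14] the smallest $\beta_n$ performed best, but the theorem excludes $\beta_n\to0$. For a single equilibrium problem, Anh [1] allowed $\beta_n=0$ under the additional hypothesis $\|x_{n+1}-x_n\|\to0$.

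When $z_n=x_n$, $\beta_n=0$ and $h$ is constant, (1.1) is Halpern's iteration [8]. The conditions of Wittmann [18], Xu [19] and Cho, Kang and Zhou [5] for that iteration restrict $|\alpha_{n+1}-\alpha_n|$. Chidume and Chidume [4] and Suzuki [16] removed this restriction by averaging $T$, and Suzuki [17] studied necessary conditions. The proofs without averaging compare consecutive steps of one nonexpansive mapping. They do not apply to (1.1), because $x_n\mapsto z_n$ varies with $n$ and need not be nonexpansive.

In this paper, we assume $\sup\beta_n<1$, keep $T$ nonexpansive, and let $S$ be quasi-nonexpansive with $\mathrm{Id}-S$ demiclosed. We prove strong convergence under three conditions (C1)–(C3). They cover the parameters of [14], and also those of [5, 18, 19] with no lower bound on $\beta_n$. When $\beta_n=O(\alpha_n)$, in particular when $\beta_n=0$, they are also necessary for convergence on this whole class.

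Our main contribution is the gap condition (C3), an obstruction that plane rotations do not detect. It is already present under the hypotheses of [14]. For example, let $c>1$ and $\beta_n=0$, and put $\alpha_n=1/(m+1)$ at $n=\lfloor m^c\rfloor$ and $\alpha_n=0$ elsewhere. Then convergence holds for all problems of [14] exactly when $c<2$, whereas for plane rotations it holds for every noninteger $c$.

Section 2 collects the tools. Section 3 proves sufficiency and necessity. Section 4 treats variational inequalities, and Sect. 5 gives examples.

## 2 Preliminaries

As in [14], we impose the following conditions on a bifunction $f:C\times C\to\mathbb R$:

- (A1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (A2) $f$ is jointly weakly sequentially continuous;
- (A3) each $f(x,\cdot)$ is convex and subdifferentiable on $C$;
- (A4) $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ for some $c_1,c_2>0$.

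Then $EP(f)$ is closed and convex.

A mapping $S$ is *quasi-nonexpansive* if $\|Sx-p\|\le\|x-p\|$ for all $x\in D$ and $p\in F(S)$. In that case $F(S)$ is closed and convex. The mapping $\mathrm{Id}-S$ is *demiclosed* if $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$ imply $v\in F(S)$. Nonexpansive mappings have both properties; see [3].

**Lemma 2.1** ([1]; see [14, Lemma 2.6]) *Let $f$ satisfy (A1), (A3), (A4), with $EP(f)\ne\emptyset$. For $0<\lambda<\min\{\frac1{2c_1},\frac1{2c_2}\}$ and $y\in C$, put*
$$t=\arg\min_{w\in C}\{\lambda f(y,w)+\tfrac12\|w-y\|^2\},\qquad z=\arg\min_{w\in C}\{\lambda f(t,w)+\tfrac12\|w-y\|^2\}.$$
*Then, for $w\in C$ and $p\in EP(f)$,*

(i) $\lambda[f(y,w)-f(y,t)]\ge\langle t-y,t-w\rangle$;

(ii) $\|z-p\|^2\le\|y-p\|^2-(1-2\lambda c_1)\|y-t\|^2-(1-2\lambda c_2)\|t-z\|^2$.

**Lemma 2.2** (Kirszbraun–Valentine; see [3]) *A nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

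**Lemma 2.3** (Herglotz) *Every positive definite function on $\mathbb Z$ has the form $j\mapsto\int\omega^j\,d\sigma(\omega)$ for a finite positive measure $\sigma$ on the unit circle $\mathbb T$.*

Fix sequences $\{\alpha_n\},\{\beta_n\}\subset[0,1)$. Write $\alpha(K)=\sum_{k\in K}\alpha_k$, and similarly for other sequences.

**Definition 2.4** A *window* is a finite interval $I\subset\mathbb N$ with $\alpha(I)\le1$. A nonnegative sequence is *locally summable* if its sums over windows are uniformly bounded. A real sequence $\{e_n\}$ is *negligible* if $\sum_{k\in I}\alpha_k|e_k|\to0$, uniformly over windows $I$, as $\min I\to\infty$. For $K=\{k_1<\dots<k_P\}$ put
$$\mathcal E(K)=\sum_{i<P}\frac1{k_{i+1}-k_i},\qquad \operatorname{gap}(K)=\min_{i<P}(k_{i+1}-k_i).$$

Deleting points of $K$ does not increase $\mathcal E(K)$.

**Lemma 2.5**

(i) *If $\alpha_n\to0$ and $\{e_n\}$ is locally summable, then $\{e_{n+s}\}$ and $\{e_{n+s}^{1/2}\}$ are negligible for each fixed $s\ge0$.*

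(ii) *Let a finite ordered set carry nonnegative weights of total at most $M$, and let $\eta>0$. After deleting at most $M/\eta$ points, it splits into at most $M/\eta+1$ blocks of consecutive points, each of weight at most $\eta$.*

*Proof* (i) Singletons are windows, so $\{e_n\}$ is bounded and $\{e_{n+s}\}$ is locally summable. Now use $\alpha_n\to0$ and the Cauchy–Schwarz inequality.

(ii) Add the weights from left to right. Whenever the running sum exceeds $\eta$, delete the current point and restart. □

## 3 Main results

We call the data *admissible* if the following hold.

- The bifunctions $f,g$ satisfy (A1)–(A4) with constants $c_1,c_2$ and $d_1,d_2$, respectively.
- The mapping $T$ is nonexpansive, $S$ is quasi-nonexpansive, $\mathrm{Id}-S$ is demiclosed, and $\Omega\neq\emptyset$.
- The mapping $h:C\to C$ is a $\rho$-contraction, and $x_1\in C$.
- The sequences $\{\lambda_n\},\{\mu_n\},\{\delta_n\}$ lie in compact subsets of $(0,\min_i\frac1{2c_i})$, $(0,\min_i\frac1{2d_i})$ and $(0,\|L\|^{-2})$, respectively.

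Let $q$ be the unique point with $q=P_\Omega h(q)$, where $P_\Omega$ is the metric projection. The iteration below is that of [14], with a larger range of parameters.

**Algorithm 3.1** Let $0\le\alpha_n<1$ and $0\le\beta_n\le\bar\beta<1$. Given $x_n$, put $\hat x_n=P_D(Lx_n)$ and
$$\begin{cases}
u_n=\arg\min_{u\in D}\{\mu_ng(\hat x_n,u)+\frac12\|u-\hat x_n\|^2\},\\
v_n=\arg\min_{u\in D}\{\mu_ng(u_n,u)+\frac12\|u-\hat x_n\|^2\},\\
y_n=P_C\big(x_n+\delta_nL^*(Sv_n-Lx_n)\big),\\
t_n=\arg\min_{y\in C}\{\lambda_nf(y_n,y)+\frac12\|y-y_n\|^2\},\\
z_n=\arg\min_{y\in C}\{\lambda_nf(t_n,y)+\frac12\|y-y_n\|^2\},\\
x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Tz_n\big).
\end{cases}$$

Consider the following conditions.

- **(C1)** $\sum_n\alpha_n=\infty$.
- **(C2)** For each $\omega\in\mathbb T\setminus\{1\}$, $\sum_{k\in I}\alpha_k\omega^k\to0$ as $\min I\to\infty$, uniformly over windows $I$ with $\beta(I)\le1$.
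- **(C3)** $\alpha(K)\to0$ as $\min K\to\infty$, uniformly over subsets $K$ of windows with $\beta(K)\le1$ and $\mathcal E(K)\le1$.

Applied to singletons, (C2) gives $\alpha_n\to0$.

**Theorem 3.2** *If (C1)–(C3) hold, then for all admissible data the sequence generated by Algorithm 3.1 converges strongly to $q$.*

The proof works with weighted means of the iterates. It borrows the averaging idea of Baillon's ergodic theorem [2] and the spectral proof of von Neumann's ergodic theorem.

*Proof* **Step 1: the extragradient steps.** Put $\Gamma=EP(f)\cap L^{-1}(EP(g)\cap F(S))$, so that $\Omega=\Gamma\cap F(T)$. Let
$$\begin{aligned}r_n={}&\|Sv_n-Lx_n\|+\|Lx_n-\hat x_n\|+\|\hat x_n-u_n\|+\|u_n-v_n\|\\&+\|x_n-y_n\|+\|y_n-t_n\|+\|t_n-z_n\|.\end{aligned}$$
Take $p\in\Gamma$. Firm nonexpansiveness of $P_D$, Lemma 2.1(ii) and quasi-nonexpansiveness of $S$ give, for a constant $c'>0$,
$$\|Lx_n-Lp\|^2-\|Sv_n-Lp\|^2\ge c'\big(\|Lx_n-\hat x_n\|^2+\|\hat x_n-u_n\|^2+\|u_n-v_n\|^2\big).$$
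Expanding the square in the definition of $y_n$ gives
$$\begin{aligned}\|y_n-p\|^2\le{}&\|x_n-p\|^2-\delta_n(1-\delta_n\|L\|^2)\|Sv_n-Lx_n\|^2\\&-\delta_n\big(\|Lx_n-Lp\|^2-\|Sv_n-Lp\|^2\big).\end{aligned}$$
Also $\|y_n-x_n\|\le\delta_n\|L\|\|Sv_n-Lx_n\|$. Applying Lemma 2.1(ii) to $f$, we obtain $c''>0$ such that
$$\|z_n-x_n\|\le r_n,\qquad\|z_n-p\|^2\le\|x_n-p\|^2-c''r_n^2\quad(p\in\Gamma).\tag{3.1}$$
Moreover,
$$r_{n_j}\to0\ \text{ and }\ x_{n_j}\rightharpoonup x\quad\Longrightarrow\quad x\in\Gamma.\tag{3.2}$$
Indeed, $y_{n_j},t_{n_j}\rightharpoonup x$ and $\hat x_{n_j},u_{n_j},v_{n_j}\rightharpoonup Lx$. Lemma 2.1(i) and (A2) give $x\in EP(f)$ and $Lx\in EP(g)$. Demiclosedness gives $Lx\in F(S)$.

From now on the iterates enter only through (1.1), (3.1) and (3.2). These relations are translation invariant, so we assume $q=0$.

**Step 2: basic estimates.** Choose $R>\max\{\|x_1\|,\|h(0)\|/(1-\rho)\}$. The set $X=\{x\in C:\|x\|\le R\}$ is invariant under $T$ and $h$. By induction it contains all $x_n$ and $z_n$. Below, $M$ denotes constants independent of $n$ and of the window.

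Put $\kappa_n=\|x_n-Tx_n\|+r_n$. Then $\|x_n-Tz_n\|\le\kappa_n\le\|x_n-Tz_n\|+2r_n$, and
$$\|x_{n+1}-Tz_n\|\le2R\alpha_n+\beta_n\kappa_n.\tag{3.3}$$
For $p\in\Omega\cap X$, the identity for the squared norm of a convex combination and (3.1) give
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+4R^2\alpha_n-(1-\bar\beta)\big(c''r_n^2+\beta_n\|x_n-Tz_n\|^2\big).\tag{3.4}$$
Summing over windows shows that the sequences
$$e_n=\alpha_n+r_n^2+\beta_n\kappa_n^2\qquad\text{and}\qquad\big|\|x_{n+1}-p\|^2-\|x_n-p\|^2\big|$$
are locally summable.

Put $\varepsilon_n=\|x_{n+1}-Tx_n\|$. By (3.3), $\varepsilon_n^2\le Me_n$. Also $\|x_{n+s}-T^sx_n\|\le\varepsilon_n+\dots+\varepsilon_{n+s-1}$. By Lemma 2.5(i), for each $s\ge0$ and $p\in\Omega\cap X$, the sequences
$$r_{n+s},\qquad\|x_{n+s}-T^sx_n\|,\qquad\|T^sx_n-p\|^2-\|x_n-p\|^2\tag{3.5}$$
are negligible.

**Step 3: use of the gap condition.** We claim that, for all $s\ge0$ and $j\ge1$,
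$$\|x_n-T^jx_n\|-\|T^sx_n-T^{s+j}x_n\|\quad\text{is negligible.}\tag{3.6}$$
Put $V(x)=\|T^sx-T^{s+j}x\|$ and $\Delta_n=V(x_n)-V(Tx_n)\ge0$. By telescoping in $s$, it suffices to show that $\Delta_n$ is negligible. We have $0\le V\le2R$ on $X$, and
$$\Delta_n\le V(x_n)-V(x_{n+1})+2\varepsilon_n,\qquad\Delta_n\le j\kappa_n.\tag{3.7}$$

Fix $\eta>0$. For a window $I$, let $K=\{n\in I:\Delta_n\ge\eta\}$. The second inequality in (3.7) gives $\beta(K)\le(j/\eta)^2e(I)$.

Choose an integer $N$ with $N\eta\ge2R+2$. If $[k,k')$ contains $N$ points of $K$, then summing the first inequality gives $\sum_{k\le n<k'}\varepsilon_n\ge1$. Hence
$$\frac1{k'-k}\le\sum_{k\le n<k'}\varepsilon_n^2.$$
Taking every $N$th point therefore splits $K$ into $N$ sets on which $\mathcal E$ and $\beta$ are bounded independently of $I$.

Apply Lemma 2.5(ii) to each of these sets, the weight of a point $k$ being $\beta_k$ plus the reciprocal of the following gap. Apart from boundedly many points, $K$ is a union of boundedly many sets with $\mathcal E\le1$ and $\beta\le1$. By (C3), $\alpha(K)\to0$ as $\min I\to\infty$. Since $\sum_{n\in I}\alpha_n\Delta_n\le\eta+2R\alpha(K)$, (3.6) follows.

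**Step 4: limits of weighted means.** Let $I_m$ be windows with $\min I_m\to\infty$ and $\alpha(I_m)\to a>0$. Write $\mathbb E_m[\zeta_k]=\alpha(I_m)^{-1}\sum_{k\in I_m}\alpha_k\zeta_k$. After passing to a subsequence, we may assume that, for all $s,t\ge0$,
$$\mathbb E_m[T^sx_k]\rightharpoonup p_s\in X,\qquad\mathbb E_m\langle T^sx_k,T^tx_k\rangle\to G(s,t).$$
By (3.5), also $\mathbb E_m[x_{k+s}]\rightharpoonup p_s$.

Each $p_s$ belongs to $\Gamma$. To see this, suppose $\langle v,\cdot\rangle\le\gamma$ on $\Gamma$, and let $\eta>0$. By (3.2), $\langle v,x_n\rangle\le\gamma+\eta$ whenever $n$ is large and $r_n$ is small. Thus $\langle v,x_n\rangle\le\gamma+\eta+Mr_n$ for all large $n$. By (3.5), $\langle v,p_s\rangle\le\gamma+\eta$. The separation theorem gives $p_s\in\Gamma$.

By (3.5) with $p=0$ and (3.6), $G(s,t)$ depends only on $|s-t|$. It is positive definite. Lemma 2.3, convexity and weak lower semicontinuity of the squared norm give a finite measure $\sigma$ such that
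$$\Big\|\sum_sb_sp_s\Big\|^2\le\sum_{s,t}b_sb_tG(s,t)=\int_{\mathbb T}\Big|\sum_sb_s\omega^s\Big|^2d\sigma\tag{3.8}$$
for all finitely supported real sequences $\{b_s\}$.

The functions $F_N(\omega)=N^{-1}\sum_{s<N}\omega^s$ converge in $L^2(\sigma)$ to the indicator of $\{1\}$. By (3.8), the means $N^{-1}\sum_{s<N}p_s$ converge strongly to some $\bar p\in\Gamma\cap X$. Subtracting $\sum_sb_s$ times these means in (3.8) and letting $N\to\infty$, we get
$$\Big\|\sum_sb_s(p_s-\bar p)\Big\|^2\le\int_{\mathbb T\setminus\{1\}}\Big|\sum_sb_s\omega^s\Big|^2d\sigma.\tag{3.9}$$

Put $\Phi(y,p)=\|y\|^2-2\langle y,p\rangle$. Average the inequality $\|Ty-T^{s+1}x_k\|^2\le\|y-T^sx_k\|^2$. Since $G(s+1,s+1)=G(s,s)$, we obtain
$$\Phi(Ty,p_{s+1})\le\Phi(y,p_s)\qquad(y\in X).\tag{3.10}$$
Averaging over $s$ gives $\Phi(Ty,\bar p)\le\Phi(y,\bar p)$. The choice $y=\bar p$ shows that $T\bar p=\bar p$, so $\bar p\in\Omega$.

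By (3.5) with $p=0$ and $p=\bar p$, the number $\langle p_s,\bar p\rangle$ does not depend on $s$. It therefore equals $\|\bar p\|^2$. With $\psi(y,s)=\langle y,p_s-\bar p\rangle$, this yields
$$\|p_1-\bar p\|^2=\langle p_1,p_1-\bar p\rangle=\lim_m\mathbb E_m[\psi(x_{k+1},1)].\tag{3.11}$$

**Step 5: $p_1=\bar p$.** Since $p_s\in\Gamma$, (3.10) and (3.1) give $\Phi(Tz_n,p_{s+1})\le\Phi(x_n,p_s)$. By (3.3),
$$\Phi(x_{n+1},p_{s+1})\le\Phi(x_n,p_s)+M(\alpha_n+\beta_n\kappa_n),$$
with $M$ independent of $s$. The sequence $e'_n=e_n+|\Phi(x_{n+1},\bar p)-\Phi(x_n,\bar p)|$ is locally summable, and $2\psi(y,s)=\Phi(y,\bar p)-\Phi(y,p_s)$. Hence, for $k<l$,
$$\psi(x_{k+1},1)\le\psi(x_l,l-k)+M\sum_{k<i<l}(e'_i+\beta_i\kappa_i).\tag{3.12}$$

Inequality (3.10) also gives $\psi(y,s)\le\psi(y,s+1)+2R\|y-Ty\|$. Iterating, averaging over $N$ consecutive indices and using (3.9), we find
$$\psi(y,s)\le R\gamma_N+2RN\|y-Ty\|,\qquad\gamma_N^2:=\int_{\mathbb T\setminus\{1\}}|F_N|^2d\sigma\to0.\tag{3.13}$$

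Fix $N$ and $\eta>0$. By Lemma 2.5(ii), $I_m$ consists of boundedly many single points and boundedly many intervals $B$ with $e'(B)\le\eta^2$. The single points contribute $o(1)$ to (3.11). Consider one interval $B$, with last point $j$, and put $B'=\{k\in B:\beta([k,j])\le1\}$.

*Case 1: $k\in B\setminus B'$.* Here $\beta((k,j])>1-\bar\beta$, while $\sum_{i\in B}\beta_i\kappa_i^2\le\eta^2$. So there is a first $l\in(k,j]$ with $\kappa_l\le\eta/\sqrt{1-\bar\beta}$. For $k<i<l$ we have $\kappa_i>\eta$, so $\sum_{k<i<l}\beta_i\kappa_i\le\eta$. By (3.12) and (3.13),
$$\psi(x_{k+1},1)\le R\gamma_N+MN\eta.$$

*Case 2: $k\in B'$.* The Cauchy–Schwarz inequality gives $\sum_{i\in B'}\beta_i\kappa_i\le\eta$. Use (3.12) with $l=j+1$, sum over $k$, and apply (3.9):
$$\begin{aligned}\sum_{k\in B'}\alpha_k\psi(x_{k+1},1)&\le\Big\langle x_{j+1},\sum_{k\in B'}\alpha_k(p_{j+1-k}-\bar p)\Big\rangle+M\eta\,\alpha(B')\\&\le R\Big(\int_{\mathbb T\setminus\{1\}}\Big|\sum_{k\in B'}\alpha_k\omega^k\Big|^2d\sigma\Big)^{1/2}+M\eta\,\alpha(B').\end{aligned}$$
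The set $B'$ is a window with $\beta(B')\le1$. By (C2) and dominated convergence, the integral tends to $0$ as $m\to\infty$.

The two cases and (3.11) give $\|p_1-\bar p\|^2\le R\gamma_N+MN\eta$, with $M$ independent of $N$ and $\eta$. Let $\eta\to0$ and then $N\to\infty$. Thus $\mathbb E_m[x_{k+1}]\rightharpoonup\bar p\in\Omega$.

**Step 6: strong convergence.** From (1.1) and (3.1),
$$\|x_{n+1}\|^2\le(1-(1-\rho)\alpha_n)\|x_n\|^2+2\alpha_n\langle h(0),x_{n+1}\rangle.\tag{3.14}$$
Suppose $\Lambda=\limsup\|x_n\|^2>0$, and choose $n_m\to\infty$ with $\|x_{n_m+1}\|^2\to\Lambda$. By (C1) and $\alpha_n\to0$, there are windows $I_m$ ending at $n_m$ with $\min I_m\to\infty$ and $\alpha(I_m)\to a:=\Lambda/(8R^2)$. By (3.4), $\|x_k\|^2\ge\Lambda/2-o(1)$ on $I_m$.

Sum (3.14) over $I_m$ and pass to the subsequence of Step 4. This gives
$$\Lambda\le\Lambda-(1-\rho)a\Lambda/2+2a\langle h(0),\bar p\rangle.$$
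But $\langle h(0),\bar p\rangle\le0$, because $P_\Omega h(0)=0$ and $\bar p\in\Omega$. This contradiction proves the theorem. □

*Remark 3.3* Condition (C3) was used only for (3.6), which is trivial when $T$ is an isometry. Hence no example with an isometric $T$ can show that (C3) is needed.

For the converse we also use a second gap condition.

- **(C3′)** $\alpha(K_m)\to0$ whenever the $K_m$ are subsets of windows, $\min K_m\to\infty$, $|K_m|\ge2$, and $|K_m|\log^2|K_m|/\operatorname{gap}(K_m)\to0$.

Since $\mathcal E(K)\le|K|/\operatorname{gap}(K)$, Lemma 2.5(ii) shows that (C3) implies (C3′) when $\{\beta_n\}$ is locally summable.

**Theorem 3.4** *Fix $\{\alpha_n\}$ and $\{\beta_n\}$ as in Algorithm 3.1.*

(i) *If $x_n\to q$ for all admissible data with $S=\mathrm{Id}$, then (C1) and (C2) hold.*

(ii) *If $\{\beta_n\}$ is locally summable and $x_n\to q$ for all admissible data, then (C3) holds.*

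(iii) *If $\{\beta_n\}$ is locally summable and $x_n\to q$ for all admissible data with $S=\mathrm{Id}$, then (C3′) holds. It suffices to test $g=0$ and $f(x,y)=\langle Jx,y-x\rangle$ with $J$ linear, compact and skew-adjoint.*

We use an orbit that drifts more and more slowly, as in Genel and Lindenstrauss [7] and Hundal [9]. The use of Lemma 2.2 follows [7]. Turning a vector by many small projections is also a known device; see, for instance, [10].

*Proof* In all examples $H_1=H_2=C=D$, $L=\mathrm{Id}$, $g=0$, $\mu_n=1$, $\delta_n=1/2$, and $h$ is constant.

**Step 1: proof of (i).** Work in $\mathbb R^2=\mathbb C$ with $f=0$ and $S=\mathrm{Id}$, so that $z_n=x_n$. The choice $T=\mathrm{Id}$, $h=0$, $x_1=1$ gives $\prod(1-\alpha_n)=0$, which is (C1).

For $Tx=\omega x$ with $\omega\in\mathbb T\setminus\{1\}$ and $h=1$, we have $q=0$ and
$$|x_{n+1}-\omega x_n-\alpha_n|\le(\alpha_n+2\beta_n)|x_n|.$$
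Multiply by $\omega^{-n-1}$ and sum over a window $I$ with $\beta(I)\le1$. We obtain $|\sum_{n\in I}\alpha_n\omega^{-n}|\le5\sup_{n\ge\min I}|x_n|\to0$, which is (C2).

In the rest of the proof we may thus assume $\alpha_n\to0$. Suppose that (C3), respectively (C3′), fails, along sets with $\alpha(K)\ge2c>0$.

**Step 2: a system of moving intervals.** Put $\ell_1=1$. Given $\ell_m$, choose a subset $K_m$ of a window, to the right of $K_{m-1}$, such that
$$\operatorname{gap}(K_m)\ge\ell_m,\qquad\alpha(K_m\setminus\{\max K_m\})\ge c.$$
Then put $N_m=\max K_m-\min K_m$ and $\ell_{m+1}=2N_m$.

For (ii) we also require $\mathcal E(K_m)\le1$. This is possible because a set with $\mathcal E\le1$ has at most $\ell_m$ gaps shorter than $\ell_m$. Deleting their left endpoints removes arbitrarily little $\alpha$-mass if the set lies far enough out.

For (iii) we require instead that
$$Q:=\Big\lfloor\frac{\operatorname{gap}(K_m)}{2d+4}\Big\rfloor\ge10^8\ell_m^3P(2d+4),\qquad P=|K_m|,\quad d=\lceil\log_2P\rceil.\tag{3.15}$$
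This is possible because $\ell_m$ is fixed before $K_m$ is chosen.

Define $\tau_0=0$, $\tau_1=1$, and $\tau_{s+1}-\tau_s=1/N_m$ for $\ell_m\le s<\ell_{m+1}$. This sequence is increasing and concave, and
$$\tau_{N_m}\le\tau_{\ell_m}+1,\qquad\tau_{\ell_{m+1}}=\tau_{N_m}+1.\tag{3.16}$$
Let $Z_s=[\tau_s,\tau_s+1]$, and let $a_s$ be its indicator in $E_0=L^2(\mathbb R)$. Then $\|a_s\|=1$ and $a_s\rightharpoonup0$. For a finite set $A$ of nonnegative integers put $Y(A)=\bigcup_{s\in A}Z_s$. For subsets of $\mathbb R$, $|\cdot|$ denotes Lebesgue measure.

If $x\in Z_s\cap Z_t$, then $x+\tau_{t+1}-\tau_t\in Z_{s+1}\cap Z_{t+1}$. Indeed, by concavity this point lies in $[\tau_{s+1},\tau_{t+1}+1]$ if $t\le s$, and in $[\tau_{t+1},\tau_{s+1}+1]$ if $t\ge s$. Hence $|Z_{t+1}\setminus Y(A+1)|\le|Z_t\setminus Y(A)|$. Adjoining the points of a second finite set $A'$ one at a time gives
$$|Y(A'+1)\setminus Y(A+1)|\le|Y(A')\setminus Y(A)|.\tag{3.17}$$

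Call $[\min K_m,\max K_m)$ the $m$th *stage*. For $\min K_m\le n\le\max K_m$ put
$$A_n=\{n-k:k\in K_m,\ k\le n\},\qquad s(n)=\min A_n,\qquad Y_n=Y(A_n).$$
We call $s(n)$ the *age* of $n$. Let $\chi_n$ be the indicator of $Y_n$, and put $\nu_n=|Y(A_n)|-|Y(A_n+1)|$. By (3.17), $\nu_n\ge0$. For $n$ in the stage, $A_{n+1}$ is $A_n+1$, with $0$ adjoined if $n+1\in K_m$.

All elements of $A_n$ other than $s(n)$ lie in $[\ell_m,N_m]$, where $\tau$ has constant slope. By (3.16) and telescoping,
$$1\le|Y_n|\le3,\qquad\nu_n=0\ \text{ if }s(n)\ge\ell_m,\qquad\sum_{k\le n<k'}\nu_n\le2\tag{3.18}$$
for consecutive points $k<k'$ of $K_m$. For $n,l$ in stages, (3.17) yields
$$\langle a_{s+1},a_{t+1}\rangle\ge\langle a_s,a_t\rangle,\qquad\langle\chi_{n+1},a_{t+1}\rangle\ge\langle\chi_n,a_t\rangle,\tag{3.19}$$
$$\langle\chi_{n+1},\chi_{l+1}\rangle\ge\langle\chi_n,\chi_l\rangle-\min\{\nu_n,\nu_l\}.\tag{3.20}$$
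If $l$ lies in a later stage than $n$, then by (3.16) only the interval $Z_{s(l)}$ of $Y_l$ can meet $Y_n$ in positive measure. Therefore
$$\langle\chi_n,\chi_l\rangle=\langle\chi_n,a_{s(l)}\rangle\le\langle\chi_{n+1},a_{s(l)+1}\rangle\le\langle\chi_{n+1},\chi_{l+1}\rangle.\tag{3.21}$$

**Step 3: a criterion for failure.** Let $H=E_0\oplus E_1\oplus\cdots$ be a Hilbert sum, and let $W_n$ be linear operators on $H$ of norm at most $1$. Suppose that we have vectors $\xi_n\in\chi_n+E_m$, for $\min K_m\le n\le\max K_m$, with $\|\xi_n\|^2\le40$. Suppose also that, for all $n,l$ in the $m$th stage,
$$W_n\xi_n\in\chi_n+E_m,\quad\|\xi_{n+1}\|\le\|W_n\xi_n\|,\quad\|\xi_{n+1}-\xi_{l+1}\|\le\|W_n\xi_n-W_l\xi_l\|.\tag{3.22}$$
Then the assignment
$$0\mapsto0,\qquad a_s\mapsto a_{s+1},\qquad W_n\xi_n\mapsto\xi_{n+1}$$
is nonexpansive. Within a stage this is (3.22). For all other pairs, norms do not increase and inner products do not decrease, by (3.19) and (3.21). Extend the assignment to a nonexpansive $T:H\to H$, and put $u=(21/c)a_1$.

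If $p\in F(T)$, then $\langle a_s,p\rangle$ is nondecreasing in $s$ and tends to $0$. Hence $\langle u,p\rangle\le0$. So the projection of $u$ onto any closed convex subset of $F(T)$ containing $0$ is $0$.

We claim that no sequence satisfying
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)TW_nx_n\big)\tag{3.23}$$
converges strongly to $0$. Otherwise $x_{n+1}=TW_nx_n+\alpha_nu+o(\alpha_n+\beta_n)$. For $n$ in a stage we have $\|TW_nx_n-\xi_{n+1}\|\le\|x_n-\xi_n\|$, and so
$$\|x_{n+1}-\xi_{n+1}\|^2\le\|x_n-\xi_n\|^2-2\alpha_n\langle u,\chi_{n+1}\rangle+o(\alpha_n+\beta_n).$$
The inner product is nonnegative, and it equals $21/c$ when $n\in K_m$. Each stage is a window and $\{\beta_n\}$ is locally summable. Summing over the $m$th stage gives $0\le40-42+o(1)$, which is absurd.

It remains to construct $\xi_n$ and $W_n$ so that Algorithm 3.1 produces (3.23).

**Step 4: proof of (ii).** Let $E_m$ have an orthonormal basis consisting of a vector $w$ and vectors $w_n$, $\min K_m\le n\le\max K_m$. If $k\le n<k'$ with $k,k'$ consecutive in $K_m$, put
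$$\epsilon_n=\frac1{k'-k},\qquad\theta_n=5-|Y_n|-s(n)\epsilon_n,\qquad\theta_n'=\theta_n-\epsilon_n.$$
At $n=\max K_m$ put $\theta_n=5-|Y_n|$. Then $\theta_n,\theta_n'\in[1,4]$ and
$$\theta_{n+1}\ge\theta_n'+\nu_n.\tag{3.24}$$
This is an equality if $n+1\notin K_m$. Otherwise it follows from $|Y_{n+1}|\le|Y_n|-\nu_n+1$.

Define recursively
$$\xi_n=\chi_n+\theta_nw+\pi_nw_n,\qquad\zeta_n=\chi_n+\theta_n'w+\pi_n'w_n$$
as follows. Start with $\pi_n>0$ such that $\|\xi_n\|^2=40$ at $n=\min K_m$. Given $\pi_n$, let $\pi_n'\ge\pi_n$ solve $\pi_n'(\pi_n'-\pi_n)=\theta_n'\epsilon_n$. Then choose $\pi_{n+1}>0$ with $\|\xi_{n+1}\|=\|\zeta_n\|$.

The equation for $\pi_n'$ says that $\xi_n-\zeta_n\perp\zeta_n$. As long as $\pi_n\ge1$, it gives
$$\|\xi_n\|^2-\|\zeta_n\|^2=\epsilon_n^2+(\pi_n'-\pi_n)^2\le17\epsilon_n^2.$$
Since $\sum\epsilon_n^2=\mathcal E(K_m)\le1$, the recursion is well defined, with $\pi_n^2\ge40-17-3-16\ge1$ throughout.

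Let $W_n$ be the orthogonal projection onto $E_0\oplus\mathbb R(\zeta_n-\chi_n)$, so that $W_n\xi_n=\zeta_n$. Outside the stages put $W_n=P_{E_0}$. For $n\ne l$ in one stage, (3.20) and (3.24) give $\langle\xi_{n+1},\xi_{l+1}\rangle\ge\langle\zeta_n,\zeta_l\rangle$. Hence (3.22) holds. Note also that $W_n\to P_{E_0}$ strongly.

We now encode all the $W_n$ in a single mapping. Put $\bar t_1=1$ and $\bar t_{n+1}=\frac12(1-\alpha_n)(1+\beta_n)\bar t_n$. This sequence decreases strictly to $0$. Define $W(\bar t_n)=W_n$ and interpolate affinely. Put $W(t)=W_1$ for $t\ge1$ and $W(t)=P_{E_0}$ for $t\le0$. The family $W(t)$ is strongly continuous. Its members are self-adjoint, satisfy $0\le W(t)\le\mathrm{Id}$, and fix $E_0$ pointwise.

On $H\times\mathbb R$ define
$$S(x,t)=(2W(t)x-x,\,0).$$
Then $F(S)=E_0\times\{0\}$ and $S$ is quasi-nonexpansive. It is continuous and weakly sequentially continuous, so $\mathrm{Id}-S$ is demiclosed.

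Run Algorithm 3.1 with this $S$, with $f=0$, $h=(u,0)$, the nonexpansive mapping $(x,t)\mapsto(Tx,t)$, and starting point $(0,1)$. The iterates are $(x_n,\bar t_n)$, where $x_n$ satisfies (3.23). By Step 3, $q=0$ and the iterates do not converge to $q$. This proves (ii).

**Step 5: construction for (iii).** Take $S=\mathrm{Id}$ and $f(x,y)=\langle Jx,y-x\rangle$. Here $J$ will be compact and skew-adjoint with $\|J\|\le\frac12$, and $\lambda_n\in[\frac12,1]$. Then $f$ satisfies (A1)–(A4) with $c_1=c_2=\frac14$. Algorithm 3.1 becomes (3.23) with
$$W_n=\mathrm{Id}-\lambda_nJ+\lambda_n^2J^2,\qquad\|x\|^2-\|Jx\|^2\le\|W_nx\|^2\le\|x\|^2.$$
The operator $J$ will vanish on $E_0$ and preserve each $E_m$.

Fix $m$. Write $\ell=\ell_m$ and $K_m=\{k_1<\dots<k_P\}$, and take $d,Q$ from (3.15). Put $Q^*=(2d+4)Q\le\operatorname{gap}(K_m)$. Let $E_m=E'\oplus E''$, where $E'$ is the space of square summable sequences, indexed from $0$, in the real tensor power $(\mathbb R^2)^{\otimes d}$. The space $E''$ has an orthonormal basis $\{w_n:k_1\le n\le k_P\}$.

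*The step sizes.* Let $k_i\le n<k_{i+1}$. If $(2r-1)Q\le s(n)<(2r+1)Q$ with $1\le r\le d$, let $\lambda_n$ be $\frac12$ or $1$ according to the $r$th binary digit of $i$. At all other ages put $\lambda_n=\frac12+(n\bmod2\ell)/(4\ell)$. Outside the stages put $\lambda_n=1$.

*The operator on $E'$.* The arguments of $1-\lambda^2\epsilon^2-\mathrm i\lambda\epsilon$ for $\lambda=\frac12$ and $\lambda=1$ differ by $\epsilon/2+O(\epsilon^3)$. Choose $\epsilon\in(0,4/Q)$ so that they differ by exactly $\pi/(2Q)$. At the positions in $[2rQ,(2r+1)Q)$, $1\le r\le d$, let $J$ act as $\epsilon$ times the quarter turn of the $r$th tensor factor. At all other positions let $J=0$.

Define $\varphi_n\in E'$ as follows. At age $0$, it equals $(2\ell)^{-1/2}(1,0)^{\otimes d}$ at the positions $0,\dots,2\ell-1$ and vanishes elsewhere. If $n+1\notin K_m$, then $\varphi_{n+1}$ is the right shift of $W_n\varphi_n$. Thus $\|\varphi_n\|\le1$, and:

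- (a) $\langle\varphi_n,\varphi_l\rangle=0$ if $|s(n)-s(l)|\ge2\ell$;
- (b) $\langle\varphi_n,\varphi_l\rangle=\big(1-|s(n)-s(l)|/(2\ell)\big)_+$ if both ages are at most $Q$;
- (c) $\langle\varphi_n,\varphi_l\rangle=0$ if both ages are at least $(2d+1)Q$ and $n,l$ lie in different gaps of $K_m$.

For (c), note that each entry spends exactly $Q$ steps in the $r$th block of positions, with $\lambda_n$ constant during that time. A differing binary digit therefore makes the corresponding tensor factors orthogonal.

*The vectors.* Put $\theta_n=1$ at age $0$, and $\theta_{n+1}=\theta_n+2\nu_n$ while $s(n)<(2d+2)Q$. Then let $\theta_n$ decrease linearly to $0$, reached at age $(2d+3)Q$, and remain $0$ for the rest of the gap. By (3.18), $0\le\theta_n\le5$. Set
$$\xi_n=\chi_n+\theta_n\varphi_n+\pi_nw_n.$$
Choose $\pi_n>0$ so that $\|\xi_{k_1}\|^2=40$ and $\|\xi_n\|^2-\|\xi_{n+1}\|^2$ equals $1/(PQ^*)$ if $s(n)<Q^*$, and $0$ otherwise. Then $1\le\pi_n^2\le40$.

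*The operator on $E''$.* Call $n$ and $l$ *coupled* if they lie in the same gap, $0<|n-l|<2\ell$, and both ages belong to $[(2d+1)Q,Q^*)$. In that case $|\lambda_l-\lambda_n|\ge1/(4\ell)$, and we put
$$\langle Jw_n,w_l\rangle=-\frac{50}{Q\,\pi_n\pi_l(\lambda_l-\lambda_n)}.\tag{3.25}$$
All other entries are zero. This matrix is skew-symmetric. Each row has at most $4\ell$ nonzero entries, each of modulus at most $200\ell/Q$. By (3.15), $J$ has finite rank and norm at most $1/(2\ell_m)$ on $E_m$. Hence $J$ is compact on $H$ and $\|J\|\le\frac12$.

**Step 6: verification of (3.22) for (iii).** Put $\varsigma_n=\|W_n\xi_n\|^2-\|\xi_{n+1}\|^2$. The bounds just obtained give
$$\|J\xi_n\|^2+120\|Jw_n\|^2\le10^8\ell^3/Q^2\le1/(PQ^*),$$
and the left side vanishes when $s(n)\ge Q^*$. Therefore
$$\varsigma_n\ge120\|Jw_n\|^2\ge0.\tag{3.26}$$

For $n\ne l$ in the stage, put
$$\Theta_{nl}=\langle\chi_{n+1},\chi_{l+1}\rangle-\langle\chi_n,\chi_l\rangle+\theta_{n+1}\theta_{l+1}\langle\varphi_{n+1},\varphi_{l+1}\rangle-\theta_n\theta_l\langle W_n\varphi_n,W_l\varphi_l\rangle.$$
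We claim that $\Theta_{nl}\ge-50/Q$ for coupled pairs and $\Theta_{nl}\ge0$ otherwise.

If $n+1\in K_m$, then $\theta_n=\nu_n=0$, and the claim follows from (3.20), (a) and (b). The case $l+1\in K_m$ is symmetric. In the remaining cases, since the shift is isometric,
$$\Theta_{nl}\ge-\min\{\nu_n,\nu_l\}+(\theta_{n+1}\theta_{l+1}-\theta_n\theta_l)\langle\varphi_{n+1},\varphi_{l+1}\rangle.$$

- If both ages are below $\ell$, the inner product is at least $\frac12$ and its coefficient is at least $2\nu_n$.
- If exactly one age is below $\ell$, the minimum vanishes, and the last term is nonnegative by (a) and (b).
- If neither age is below $\ell$, the minimum vanishes. The last term can be nonzero only if one age lies in $[(2d+2)Q,(2d+3)Q)$. By (a) and (c), the pair is then coupled, and the term has modulus at most $50/Q$.

This proves the claim. Expanding $W_l^*W_n$ gives
$$\langle W_nw_n,W_lw_l\rangle\le(\lambda_l-\lambda_n)\langle Jw_n,w_l\rangle+3\|Jw_n\|\|Jw_l\|.$$
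Combining this with the claim, (3.25) and (3.26), we obtain
$$\begin{aligned}\|W_n\xi_n-W_l\xi_l\|^2-\|\xi_{n+1}-\xi_{l+1}\|^2&=\varsigma_n+\varsigma_l+2\Theta_{nl}-2\pi_n\pi_l\langle W_nw_n,W_lw_l\rangle\\&\ge\varsigma_n+\varsigma_l-240\|Jw_n\|\|Jw_l\|\ge0.\end{aligned}$$
Thus (3.22) holds. Take $T$ and $h=u$ from Step 3. Since $0\in\Omega\subset F(T)$, we have $q=0$, and $x_n$ does not converge to $q$. This proves (iii). □

**Corollary 3.5** *For $\{\alpha_n\}\subset[0,1)$ the following are equivalent:*

(a) *Algorithm 3.1 converges strongly to $q$ for all admissible data and all $\beta_n\ge0$ with $\sup\beta_n<1$;*

(b) *it does so for all admissible data and $\beta_n=0$;*

(c) *conditions (C1)–(C3) hold with $\beta_n=0$.*

*Moreover, for any fixed $\beta_n=O(\alpha_n)$ with $\sup\beta_n<1$, conditions (C1)–(C3) are necessary and sufficient for strong convergence to $q$ for all admissible data.*

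*Proof* The conditions for $\beta_n=0$ imply those for any $\{\beta_n\}$, and a sequence $\beta_n=O(\alpha_n)$ is locally summable. Apply Theorems 3.2 and 3.4. □

**Corollary 3.6** *Let $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Algorithm 3.1 converges strongly to $q$ for all admissible data if either*

(a) *$\alpha_n=o(\beta_n)$, or*

(b) *$|\alpha_{n+1}-\alpha_n|\le o(\alpha_n)+b_n$ for a summable sequence $b_n\ge0$.*

*Proof* In case (a), $\alpha(K)\le o(1)\beta(K)$ as $\min K\to\infty$, which gives (C2) and (C3).

In case (b), $v(I)=\sum_{k\in I}|\alpha_{k+1}-\alpha_k|$ tends to $0$ over windows. Summation by parts gives (C2). For (C3), let $K\subset I$ with $\mathcal E(K)\le1$, and fix $N$. All but $N+1$ points $k\in K$ are followed by a gap of length at least $N$. For these points the intervals $[k,k+N)$ are disjoint subsets of $I$, and $\alpha_k\le\alpha([k,k+N))/N+v([k,k+N))$. Hence
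$$\alpha(K)\le(N+1)\max_{k\in I}\alpha_k+1/N+v(I).$$
Let $\min I\to\infty$ and then $N\to\infty$. □

Case (a) contains [14, Theorem 3.2].

## 4 Application to variational inequality problems

Let $A:C\to H_1$ and $B:D\to H_2$ be pseudomonotone, weak-to-strong sequentially continuous, and Lipschitz with constants $L_1$ and $L_2$. Write $VI(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Let $T,S,h,L,\delta_n,x_1$ be as in Sect. 3, and assume that
$$\Omega=\big(VI(C,A)\cap F(T)\big)\cap L^{-1}\big(VI(D,B)\cap F(S)\big)\ne\emptyset.$$

**Algorithm 4.1** Take $\alpha_n\in[0,1)$, and take $\{\lambda_n\}$ and $\{\mu_n\}$ in compact subsets of $(0,1/L_1)$ and $(0,1/L_2)$. With $\hat x_n=P_D(Lx_n)$, put
$$\begin{cases}u_n=P_D(\hat x_n-\mu_nB\hat x_n),\qquad v_n=P_D(\hat x_n-\mu_nBu_n),\\
y_n=P_C\big(x_n+\delta_nL^*(Sv_n-Lx_n)\big),\\
t_n=P_C(y_n-\lambda_nAy_n),\qquad z_n=P_C(y_n-\lambda_nAt_n),\\
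x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)Tz_n.\end{cases}$$

**Theorem 4.2** *Algorithm 4.1 converges strongly to $q=P_\Omega h(q)$ for all such data if and only if (C1)–(C3) hold with $\beta_n=0$.*

*Proof* The bifunctions $\langle Ax,y-x\rangle$ and $\langle Bu,v-u\rangle$ satisfy (A1)–(A4) with $c_i=L_1/2$ and $d_i=L_2/2$. For them, Algorithm 3.1 with $\beta_n=0$ is Algorithm 4.1, so Theorem 3.2 gives sufficiency. All examples in the proof of Theorem 3.4 have this form, which gives necessity. □

## 5 Examples

*Example 5.1* The best parameters in the experiments of [14] were $\alpha_n=1/(n+2)$ and $\beta_n=10^{-10}+1/(n+1)$. By Corollary 3.6(b), the term $10^{-10}$ is unnecessary. Any $\{\beta_n\}\subset[0,\bar\beta]$ is allowed, including $\beta_n=0$.

*Example 5.2* Let $c>1$ and $\beta_n=0$. Put $\alpha_n=1/(m+1)$ if $n=\lfloor m^c\rfloor$ with $m\ge1$, and $\alpha_n=0$ otherwise. Condition (C1) is clear. The nonzero terms in a window correspond to values $M\le m\le3(M+1)$ for some $M$.

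Suppose that $c$ is not an integer. Then $\{am^c\}$ is uniformly distributed modulo $1$ for every $a\ne0$; see [11]. Write $\omega=e^{2\pi\mathrm i\vartheta}\ne1$.

- If $\vartheta$ is irrational, the pairs $(\vartheta m^c,m^c)$ are uniformly distributed modulo $1$ by Weyl's criterion. The number $\omega^{\lfloor m^c\rfloor}$ is a Riemann integrable function of this pair with mean zero.
- If $\vartheta$ is rational with denominator $r$, then $\omega^{\lfloor m^c\rfloor}$ is a step function of $m^c/r$ modulo $1$ with mean zero.

In both cases $\sum_{m\le M}\omega^{\lfloor m^c\rfloor}=o(M)$, and summation by parts gives (C2). By Remark 3.3, the algorithm converges whenever $T$ is an isometry, in particular for plane rotations.

For general $T$ there are three cases.

*Case 1: $c<2$.* Let $K$ be a subset of a window with $\mathcal E(K)\le1$, and delete its points with $\alpha_k=0$. The Cauchy–Schwarz inequality gives $(|K|-1)^2\le\max K-\min K=O(M^c)$. Hence $\alpha(K)=O(M^{c/2-1})\to0$, and Theorem 3.2 applies.

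*Case 2: $c=2$.* Since $\sum_{M\le m<2M}\mathrm i^{m^2}/(m+1)\to\frac{1+\mathrm i}2\log2$, condition (C2) fails.

*Case 3: $c>2$.* The sets $K=\{\lfloor m^c\rfloor:M\le m<2M\}$ satisfy $\alpha(K)\to\log2$, $|K|=M$ and $\operatorname{gap}(K)\ge M^{c-1}$. So (C3′) fails.

Thus strong convergence to $q$ for all data holds exactly when $c<2$. By Theorem 3.4(i) and (iii), the threshold is the same if $S$ is required to be nonexpansive, as in [14].

## 6 Conclusions

For quasi-nonexpansive $S$ with $\mathrm{Id}-S$ demiclosed, we have determined exactly which viscosity parameters allow the lower bound on $\beta_n$ in [14] to be deleted. The answer includes a gap condition that plane rotations do not detect. Two questions are left open. For nonexpansive $S$, we proved only (C3′), rather than (C3), to be necessary. For sequences $\{\beta_n\}$ that are not locally summable, (C1)–(C3) are sufficient, but we proved only (C1) and (C2) to be necessary.
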